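# A short proof of the data-driven functional observability criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. showed that a rank test on one noise-free, persistently exciting trajectory decides whether a discrete-time linear system is functionally observable, provided that the Hankel depth is at least the observability index. A system that passes the test has functional observers converging at any prescribed rate. We give a self-contained proof consisting of one kernel inclusion and two dimension counts. The first count proves Willems' fundamental lemma, and the second builds an observer with prescribed real poles, one row at a time. No Toeplitz factorization, Kalman decomposition or pole-assignment theorem is needed. Under the corresponding excitation conditions, we also recover the data-based characterization of Darouach observers and the order bound for observers learned without full state data.

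---

Often only a few linear combinations of the state of a network have to be estimated. Functional observers do this, and they can exist when the full state is unobservable. Their model-based theory goes back to Luenberger [2], Darouach [3], and Fernando, Trinh and Jennings [4]. Zhang et al. [1] gave a counterpart that uses recorded trajectories alone. Their main theorem expresses functional observability as the equality of two Hankel ranks.

The usual route to such a theorem has three stages. Willems' fundamental lemma [5] turns excitation of the input into a rank condition on inputs and states. Its elementary proof by van Waarde et al. [6] uses explicit left null vectors, the Cayley–Hamilton theorem and two back substitutions; a quantitative proof is given in [7]. A block Toeplitz factorization then compares data ranks with model ranks. Finally, an observer comes from removing the unobservable part, changing coordinates and applying the pole-assignment theorem [8].

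Here each stage is replaced by a short direct argument, and each argument has antecedents. Testing observability on trajectories whose measured signals vanish is a standard behavioral idea [9]. Bharti and Pal [10] recently used it, with the same kernel inclusion, to test reconstructibility from data. Our first count keeps the codimension bound of [6] and adds a principle from online experiment design [11, 12]: a data span that stops growing is invariant. Our second count is closest to Eising's proof of pole assignment without canonical forms [13] and to Van Dooren's triangular construction of reduced-order observers [14]. It needs no preliminary transformation and applies directly to unobservable systems. The results belong to [1] and its predecessors, and our contribution is the shorter derivation.

## Modeling framework

Consider the real system

$$
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad z(t)=Fx(t), \tag{1}
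$$

with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, output $y\in\mathbb R^p$ and target $z\in\mathbb R^r$. As in [1], $C$ and $F$ have full row rank. Semicolons denote vertical stacking, and $\operatorname{row}$ denotes the row space. We often use the elementary equivalences

$$
\operatorname{rank}[\Phi;\Psi]=\operatorname{rank}\Phi
\iff \ker\Phi\subseteq\ker\Psi
\iff \Psi=\Theta\Phi\ \text{ for some }\Theta. \tag{2}
$$

Put $O_k=[C;CA;\dots;CA^{k-1}]$, $O=O_n$, $\mathcal R=\operatorname{row}O$ and $\rho=\operatorname{rank}O$. The observability index $l$ is the least $k$ with $\operatorname{row}O_k=\mathcal R$. Since $\operatorname{row}O_{k+1}=\operatorname{row}C+(\operatorname{row}O_k)A$, these increasing spaces are constant after their first repetition, which occurs by $k=n$. Hence $\mathcal R$ is the smallest space of rows that contains $\operatorname{row}C$ and satisfies $\mathcal RA\subseteq\mathcal R$. In particular, $A$ maps $\ker O$ into itself. The system is *functionally observable* when $\operatorname{rank}[O;F]=\operatorname{rank}O$.

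A *functional observer* of order $q$ is a system

$$
\xi(t+1)=M\xi(t)+Gu(t)+Jy(t),\qquad \hat z(t)=S\xi(t)+Hy(t),\qquad \xi\in\mathbb R^q,
$$

whose matrices satisfy Luenberger's equations for some $L$:

$$
LA=ML+JC,\qquad G=LB,\qquad F=SL+HC. \tag{3}
$$

Substitution gives $z(t)-\hat z(t)=SM^t\big(Lx(0)-\xi(0)\big)$. The eigenvalues of $M$ are the *poles*. The error tends to zero if $M$ is Schur stable, that is, if all poles lie in the open unit disc. A *Darouach observer* has $S=I_r$ and $M$ Schur stable.

The data are noise-free samples $u_d(t),y_d(t),z_d(t)$, $0\le t\le T-1$, of a trajectory with unmeasured state $x_d(t)$. A *$k$-window* is a block of $k$ consecutive samples. The following matrices have one column for each $k$-window: $U_k$ and $Y_k$ hold its stacked inputs and outputs, and $X_k$ and $Z_k$ hold its initial state and initial target. Persistency of excitation has two standard forms:

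- $(\mathrm E_k)$: the matrix $[X_k;U_k]$ has full row rank $n+mk$.
- $(\mathrm P_k)$: the pair $(A,B)$ is controllable and $U_{n+k}$ has full row rank.

A trajectory is determined linearly by its initial state and its inputs. Thus $(\mathrm E_k)$ says exactly that *every trajectory of length $k$ is a linear combination of $k$-windows*.

## Results

**The criterion for functional observability.** The main theorem of [1] is the rank test in its Eq. (6), together with the consequences for uniqueness of the target and existence of observers.

**Theorem 1.** *Let $k\ge l$, and assume $(\mathrm E_k)$ or $(\mathrm P_k)$. The following are equivalent.*

*(a) System (1) is functionally observable.*

*(b) $\operatorname{rank}[U_k;Y_k;Z_k]=\operatorname{rank}[U_k;Y_k]$.*

*(c) On every trajectory, the samples $u(t),y(t)$, $0\le t<k$, determine $z(0)$ uniquely.*

*(d) For every real $\lambda$ there is a functional observer with all poles at $\lambda$, that is, with $M-\lambda I$ nilpotent.*

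*When these hold, any $\rho-p$ real numbers are the poles of some functional observer of order $\rho-p$.*

Real poles give every convergence rate, including convergence in finite time. Freedom to choose the poles is essential in (d): if $A$ is Schur stable, a copy of the model is a convergent observer for every $F$.

**Minimum-order observers from data.** For a recorded signal $v_d$, write $V_-=[v_d(0)\ \cdots\ v_d(T-2)]$ and $V_+=[v_d(1)\ \cdots\ v_d(T-1)]$. Put $E=[U_-;Y_-;Y_+]$ and $D=[E;Z_-]$. Eliminating $\xi$ from a Darouach observer gives

$$
\hat z(t+1)=\Sigma\,[u(t);y(t);y(t+1);\hat z(t)],\qquad
\Sigma=[\,G\quad J-MH\quad H\quad M\,]. \tag{4}
$$

The correspondence between $(G,J,H,M)$ and $\Sigma$ is bijective. The next result of [1] identifies the admissible $\Sigma$. Related results for full-state observers appear in [15–17].

**Theorem 2.** *Assume $\operatorname{rank}[X_-;U_-]=n+m$. Then (4) is a Darouach observer if and only if $Z_+=\Sigma D$ and the last block $M$ of $\Sigma$ is Schur stable. Such a $\Sigma$ exists if and only if*

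$$
\operatorname{rank}[D;Z_+]=\operatorname{rank}D=\operatorname{rank}[E;\lambda Z_--Z_+]
\quad\text{for all }\lambda\in\mathbb C,\ |\lambda|\ge1. \tag{5}
$$

**Reduced-order observers from data.** Suppose that a further signal $w=Px$ has been recorded. Theorem 2 applies to the augmented target $[z;R_sw]$, and (5) becomes conditions (10)–(11) of [1]. When $w=x$, every augmentation of $F$ has this form, so the data-based and model-based augmentation designs attain the same orders. A suitable $w$ can also be computed from inputs and outputs.

**Theorem 3.** *Let $k\ge l$, and assume $(\mathrm E_{2k})$ or $(\mathrm P_{2k})$.*

*(i) From $u_d$ and $y_d$ one can compute a signal $w_d(t)=Px_d(t)$, $0\le t\le T-k$, with $\operatorname{row}P=\mathcal R$.*

*(ii) Suppose also that (1) is functionally observable and $\operatorname{rank}[C;F]=p+r$. On the record $0\le t\le T-k$, choose any $R_s$ such that the rows of $[Y_-;Z_-;R_sW_-]$ form a basis of $\operatorname{row}W_-$. Such choices exist. For each of them, $[z;R_sw]$ has a Darouach observer of order $\rho-p$ with any prescribed poles in $(-1,1)$, and this observer solves the data equation of Theorem 2.*

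The condition on $[C;F]$ is a normalization. A target that is a linear combination of the outputs and the other targets can be deleted and then recovered from them without dynamics.

## Discussion

The whole proof of Theorem 1 is in the first three parts of Methods, and it uses only elementary linear algebra.

| Stage | Usual route | Present proof |
|---|---|---|
| Excitation | Explicit null vectors, Cayley–Hamilton, two back substitutions | Among $n+1$ codimensions, two agree |
| Rank test | Toeplitz factorization and block elimination | (a), (b) and (c) are the same kernel inclusion |
| Observer | Kalman decomposition, output coordinates, observability of the reduced pair, pole assignment | The preimage of a subspace has at least its dimension |

The middle stage is short on either route, so most of the saving is in the other two. The kernel argument also shows where excitation enters. The implication (a)⇒(b) needs none. The converse needs only that the trajectories with zero input and output be combinations of windows.

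The proofs of [1], and its precise excitation hypothesis, are in Supplementary Notes that were not available to us. We have therefore taken the statements from its main text and proved Theorem 1 under both standard hypotheses. The table compares our proof with the arguments in the literature cited above. We do not treat the noisy-data and Koopman extensions of [1]. The order $\rho-p$ need not be minimal; see [18] for that question.

## Methods

**Excitation: $(\mathrm P_k)$ implies $(\mathrm E_k)$.** Identify a trajectory of length $j$ with its initial state and inputs, a point of $\mathbb R^{n+mj}$. Let $\mathcal S_j$ be the span of the $j$-windows, and let $c_j$ be its codimension. Deleting the first or the last sample of a $(j+1)$-window leaves a $j$-window, so both deletions map $\mathcal S_{j+1}$ into $\mathcal S_j$. In particular,

$$
\mathcal S_{j+1}\subseteq\mathcal S_j\times\mathbb R^m,\qquad\text{so}\qquad c_j\le c_{j+1}.
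$$

Full row rank of $U_{n+k}$ gives $c_{n+k}\le n$.

Suppose $c_k\ge1$. Then the $n+1$ integers $c_k\le\dots\le c_{n+k}$ lie in $\{1,\dots,n\}$, so $c_j=c_{j+1}\ge1$ for some $j$. For this $j$ we have $\mathcal S_{j+1}=\mathcal S_j\times\mathbb R^m$. Hence a trajectory in $\mathcal S_j$ stays in $\mathcal S_j$ when we append an arbitrary input and delete the first sample.

Start from the zero trajectory. Append in this way inputs that steer $0$ to any chosen state $x$, and then any $j$ inputs $u_0,\dots,u_{j-1}$. The result is $(x,u_0,\dots,u_{j-1})\in\mathcal S_j$. Thus $c_j=0$, a contradiction. So $c_k=0$, which is $(\mathrm E_k)$.

**The rank test: (a)⇔(b)⇔(c).** Call a trajectory of length $k$ *silent* if its inputs and outputs all vanish. Each of the three statements says that

$$
\text{every silent trajectory has } z(0)=0.
$$

- By (2), statement (a) means $\ker O\subseteq\ker F$. The initial states of silent trajectories form $\ker O_k=\ker O$.
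- By (2), statement (b) means that $U_kg=0$ and $Y_kg=0$ imply $Z_kg=0$. By $(\mathrm E_k)$, the combinations of windows with coefficient vectors $g$ are exactly the trajectories of length $k$.
- For (c), two trajectories have the same inputs and outputs exactly when their difference is silent.

**The observer: (a)⇔(d).** Let $\mathcal V$ be a subspace with $\operatorname{row}C\subseteq\mathcal V\subsetneq\mathcal R$, and let $\lambda\in\mathbb R$. We claim that

$$
\text{some }\ell\in\mathcal R\setminus\mathcal V\text{ satisfies }\ \ell A-\lambda\ell\in\mathcal V. \tag{6}
$$

The rows $\ell\in\mathcal R$ with $\ell A-\lambda\ell\in\mathcal V$ form the kernel of a linear map $\mathcal R\to\mathcal R/\mathcal V$. This kernel has dimension at least $\dim\mathcal V$. If it lay inside $\mathcal V$, it would equal $\mathcal V$. Then $\mathcal VA\subseteq\mathcal V$, contrary to the minimality of $\mathcal R$. This proves (6).

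Given real $\lambda_1,\dots,\lambda_{\rho-p}$, start with $\mathcal V=\operatorname{row}C$. At step $i$, adjoin a row $\ell_i$ given by (6) for $\lambda_i$. Put $L=[\ell_1;\dots;\ell_{\rho-p}]$. The rows of $[C;L]$ form a basis of $\mathcal R$, and

$$
LA=ML+JC,\qquad M\text{ lower triangular with diagonal }\lambda_1,\dots,\lambda_{\rho-p}. \tag{7}
$$

Under (a), $\operatorname{row}F\subseteq\mathcal R$, so $F=SL+HC$ for some $S$ and $H$. With $G=LB$, this is (3). We have proved (d) and the last assertion of the theorem.

Conversely, apply (d) to a real $\lambda$ that is not an eigenvalue of $A$. On the $A$-invariant space $\ker O$, equations (3) read $LA=ML$ and $F=SL$. So for $x\in\ker O$ and large $s$,

$$
F(A-\lambda I)^sx=S(M-\lambda I)^sLx=0.
$$

Since $A-\lambda I$ is injective, it maps $\ker O$ onto itself. Hence $F$ vanishes on $\ker O$, which is (a). This completes the proof of Theorem 1. ∎

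**Proof of Theorem 2.** For $S=I$, equations (3) force $L=F-HC$ and become

$$
FA=(J-MH)C+HCA+MF,\qquad FB=G+HCB.
$$

They say that $z(t+1)=\Sigma[u(t);y(t);y(t+1);z(t)]$ for all values of $(x(t),u(t))$. The recorded values span $\mathbb R^{n+m}$, so this is equivalent to $Z_+=\Sigma D$. The first assertion follows.

For the second we use the Hautus test [19]. For real matrices $M_0$ and $\Delta$, some real $K$ makes $M_0+K\Delta$ Schur stable if and only if $\ker\Delta$ contains no complex eigenvector of $M_0$ with eigenvalue of modulus at least one.

By (2), the first equality in (5) means that $Z_+=\Sigma D$ is solvable. Assume this. The solutions are $\Sigma=Z_+D^\dagger+K(I-DD^\dagger)$, where $\dagger$ denotes the pseudoinverse. Their last blocks are $M_0+K\Delta$, where $M_0$ and $\Delta$ are the last $r$ columns of $Z_+D^\dagger$ and $I-DD^\dagger$.

Over $\mathbb C$, we have $\Delta v=0$ exactly when $[0;v]\in\operatorname{im}D$, that is, when $v=Z_-g$ for some $g\in\ker E$. For such $g$,

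$$
(\lambda Z_--Z_+)g=(\lambda I-M_0)v .
$$

Thus $\ker[E;\lambda Z_--Z_+]$ contains $\ker D$, and it is strictly larger exactly when $\ker\Delta$ contains a $\lambda$-eigenvector of $M_0$. The second equality in (5) is therefore the Hautus condition. ∎

**Proof of Theorem 3.** By the first part of Methods, we may assume $(\mathrm E_{2k})$.

(i) We use the past–future intersection of Moonen et al. [20]. Let $\Phi$ and $\Psi$ hold the inputs and outputs of the first and second halves of the $2k$-windows, each arranged as in $[U_k;Y_k]$. A row $h$, applied to the inputs and outputs of a trajectory of length $k$, gives a linear function

$$
\ell x(0)+\sum_{j=0}^{k-1}a_ju(j).
$$

This function vanishes on silent trajectories, so $\ell\in\mathcal R$.

Suppose $h\Psi=h'\Phi$ for some $h'$. By $(\mathrm E_{2k})$, this identity holds on all trajectories of length $2k$. Take one that is zero during the first half and has arbitrary inputs during the second. This shows that every $a_j$ is zero.

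Conversely, let $\ell\in\mathcal R$. Then $\ell x(0)$ vanishes on silent trajectories, so by (2) it is given by some row $h$. On a trajectory of length $2k$, a silent first half forces $x(k)=A^kx(0)\in\ker O$, and hence $\ell x(k)=0$. By (2) again, $h\Psi\in\operatorname{row}\Phi$.

Stack a basis of $\{h:h\Psi\in\operatorname{row}\Phi\}$ into a matrix $Q$. We have shown that $W:=Q[U_k;Y_k]$ equals $PX_k$ with $\operatorname{row}P=\mathcal R$. Its part from time $k$ on is $Q\Psi$. The rows of this part span $\operatorname{row}\Phi\cap\operatorname{row}\Psi$, the space that defines $X^{\rm proj}$ in [1].

(ii) On the shortened record, $[X_-;U_-]$ includes the columns for $0\le t\le T-2k$, so it has full row rank by $(\mathrm E_{2k})$. Hence Theorem 2 applies, and the rows of $Y_-,Z_-,W_-$ satisfy the same linear relations as those of $C,F,P$.

The condition on $R_s$ therefore says that the rows of $[C;F']$, where $F'=[F;R_sP]$, form a basis of $\mathcal R$. Such an $R_s$ exists because the rows of $[C;F]$ are independent and lie in $\mathcal R$. The matrix $F'$ has $\rho-p$ rows.

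Take $L$ from (7) with the prescribed poles. The rows of $[C;L]$ also form a basis of $\mathcal R$, so $F'=SL+HC$ with $S$ invertible. Replacing $(L,M,J,G)$ by $(SL,SMS^{-1},SJ,SLB)$ gives a Darouach observer for $F'$. By Theorem 2, it solves the data equation. ∎

The same basis count bounds by $\rho-p$ the order of any augmentation whose rows $R_sW_-$ are independent modulo $\operatorname{row}[Y_-;Z_-]$. This includes the augmentations selected by Algorithm 1 of [1].
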